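# Power-of-2-Arms From a Loss Identity: A Short Proof for Bandit Learning With Switching Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shi, Lin and Jiao showed that adversarial bandit learning with switching costs admits $O(\sqrt T)$ regret once the player may hold $M\ge2$ arms at a time. Their proof balances the variance terms of two nested learners. In this paper we obtain their bound from a single exponential-weights learner. We choose the active arm so that its mean loss equals the learner's estimated loss on every sample path, after which the textbook full-feedback analysis applies. The resulting bound holds for every horizon, and its leading term is smaller by a factor of at least $4\sqrt2$. We also give a short proof of the original bound for the original algorithm, with its parameters unchanged.

**KEYWORDS:** Bandit learning, switching costs, exponential weights, regret analysis

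## 1 INTRODUCTION

Consider an edge server that can store only $M$ out of $K$ prediction models. It can evaluate and use any stored model, but it pays for every download. Shi, Lin and Jiao [12] formulated this as a bandit-learning problem with switching costs. For $M=1$, the optimal regret over $T$ time-slots is $\widetilde\Theta(T^{2/3})$ [1, 5]. The rate $O(\sqrt T)$ is possible with free full feedback [9], or with enough extra observations [4], but those observations can be moved between arms at no cost. The main theorem of [12], its Theorem 4.1, shows that holding a second arm is already enough for $O(\sqrt T)$ regret.

The difficulty is that the same arms must be kept for about $\sqrt T$ time-slots, so the feedback is strongly correlated in time. The algorithm of [12], called Randomized Online Learning With Working Groups (ROW), handles this by running a fast learner inside a slow one. Its analysis shows that a negative variance term of the first learner pays for a positive variance term of the second. This takes seven lemmas and three auxiliary propositions, and we know of no simpler proof in the literature. Recent work on feedback graphs [2] and on the case $M=1$ [8] follows a related principle: moves made within a block of time-slots reduce the loss, and the reduction pays for second-moment terms of the estimates.

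In this paper, we give two short proofs, each of which can be read without the other's theorem.

First, we show that no balancing of variances is needed (Sec. 3). Our algorithm, Hedge With Corrected Play (HCP), has one weight vector, one weight-decay parameter and one level of episodes. Its loss estimate is a linear map of the true loss vector, and it plays the transpose of that map applied to its weights. *The true and estimated losses then agree identically, however correlated the feedback is.* What remains is to check that the resulting probabilities are non-negative.

Second, because the theorem of [12] is stated for ROW, we also prove it for ROW itself (Sec. 4). Here we keep the variance-balancing plan of [12]. However, one conditioning step shows that both variance terms are controlled by the same quantity. This removes the fictitious full-feedback system of [12] and the two lemmas that compare variances through it.

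Several ingredients are borrowed. Exponential weights (Hedge) and its analysis are classical [3, 7], and the use of episodes follows [1]. Drawing one arm from the weights and the others uniformly is done in [11, 12], and is known in survey sampling as the Midzuno–Sen scheme [10]. Measuring losses relative to the primary arm is Idea 3 of [12]. Our estimate averages that difference over the primary arm, and has the form of a doubly robust estimate [6]. To our knowledge, the new ingredient is the playing rule (5).

## 2 PROBLEM FORMULATION

In this section, we recall the model of [12] and state the bound to be proved.

### 2.1 Bandit Learning With Switching Costs

There are $K$ arms, and $2\le M<K$. The loss vectors $l(1),\dots,l(T)\in[0,1]^K$ are arbitrary but fixed in advance. At time $t$, the player holds a *working group* of $M$ arms and uses one of them, $\mathrm k(t)$, as the *active arm*. She incurs $l_{\mathrm k(t)}(t)$ and sees the losses of the whole group. Each arm that enters the group costs $\beta_1$, including the $M$ arms at time 1. The model also offers full feedback at a price, but neither algorithm below buys it. Throughout,

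$$r\triangleq\frac{K-1}{M-1},\qquad b\triangleq\min\{M,K-M\}.$$

For a distribution $p$ on the arms and a set $S$, we write $p_S\triangleq\sum_{k\in S}p_k$. The *spread* of a vector $y$ is $\max_k y_k-\min_k y_k$.

### 2.2 Performance Metric

The optimal static solution has cost $\min_k\sum_t l_k(t)+\beta_1$. The regret $R^\pi(T)$ of an algorithm $\pi$ is its expected total cost minus this quantity, maximized over all loss sequences.

Suppose that $\pi$ changes its group only after time-slots $\tau,2\tau,\dots$. It then makes at most $T/\tau$ changes, each of which brings in at most $b$ arms. Hence

$$R^\pi(T)\le\sup_{l}\max_k\ \mathbb E\sum_{t=1}^T\big(l_{\mathrm k(t)}(t)-l_k(t)\big)+\frac{b\beta_1T}{\tau}+(M-1)\beta_1.\tag{1}$$

### 2.3 The Bound of Shi, Lin and Jiao

Let $b_1\triangleq\sqrt{\frac52+2b\beta_1}$ and $T_0\triangleq\frac{448(K-1)^2\ln K}{5/2+2\beta_1}$. Theorem 4.1 of [12], which is presented for integer $r$, states that

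$$R^{\mathrm{ROW}}(T)\le 8b_1r\sqrt{T\ln K}+b\beta_1+1\qquad\text{for }T\ge T_0.\tag{2}$$

Our bounds allow any $r$ and have the additive term $(M-1)\beta_1$. This is at most $b\beta_1$ whenever $r\ge2$, which includes every integer $r$ because $M<K$.

For $r<2$ we have $b\le M-2$, and the additive term of (2) must be changed. Indeed, every algorithm has regret at least $(M-1)\beta_1$ on all-zero losses, which exceeds the right-hand side of (2) when $T=1$ and $\beta_1$ is large.

## 3 THE POWER-OF-2-ARMS WITH A SINGLE LEARNER

In this section, we present HCP and show that it attains a bound stronger than (2).

### 3.1 Hedge With Corrected Play (HCP)

To *draw a working group from $p$* means to draw a primary arm $a\sim p$ and then add $M-1$ of the other arms uniformly at random. For the resulting group $S$, we let

$$q_k\triangleq\frac{p_k}{p_S}\mathbf 1_{\{k\in S\}}.\tag{3}$$

HCP draws one group at the beginning of each episode, and keeps both $S$ and $q$ fixed until the episode ends. In contrast, its weights $p(t)$ change in every time-slot. The algorithm rests on two ideas.

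**Idea 1: Estimate the losses around the group average.** After time-slot $t$, HCP computes, for all $K$ arms,

$$\tilde l_k(t)=m(t)+r\,\mathbf 1_{\{k\in S\}}\big(l_k(t)-m(t)\big),\qquad m(t)\triangleq\langle q,l(t)\rangle.\tag{4}$$

Only observed losses are used. Every entry of $\tilde l(t)$ lies between $m(t)-rm(t)$ and $m(t)+r(1-m(t))$, so its spread is at most $r$.

**Idea 2: Play so that the true loss equals the estimated loss.** The quantity $\langle p(t),\tilde l(t)\rangle$ is linear in the losses of the arms in $S$. HCP uses its coefficients as the probabilities of the active arm:

$$x_k(t)=r\,p_k(t)+\big(1-r\,p_S(t)\big)\,q_k,\qquad k\in S.\tag{5}$$

> **Algorithm 1: Hedge With Corrected Play (HCP)**
>
> **Parameters:** $\eta=\frac1r\sqrt{\frac{\ln K}{(1/8+b\beta_1)T}}$ and $\tau=\left\lceil\frac1{\eta r^2}\right\rceil$.
>
> **Initialization:** $p(1)$ is uniform.
>
> **For** $t=1,\dots,T$:
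>
> - *Step 1:* If $\tau$ divides $t-1$, start a new episode. Draw a working group $S$ from $p(t)$, and compute $q$ from $p(t)$ by (3).
> - *Step 2:* Draw the active arm from $x(t)$ in (5).
> - *Step 3:* Compute (4), and set $p_k(t+1)\propto p_k(t)e^{-\eta\tilde l_k(t)}$ for all $k$.

### 3.2 Regret Analysis

**Theorem 3.1.** *For all $2\le M<K$ and $T\ge1$, HCP is well defined and*

$$R^{\mathrm{HCP}}(T)\le 2r\sqrt{\left(\tfrac18+b\beta_1\right)T\ln K}+(M-1)\beta_1.$$

The leading term of (2) is at least $4\sqrt2$ times the one above. We prove the theorem by looking first at the draw of a group, then inside an episode, and finally across all episodes.

#### 3.2.1 At the beginning of each episode

**Lemma 3.2.** *Let $S$ be drawn from a strictly positive distribution $p$, with primary arm $a$.*

*(i) Given $S$, the arm $a$ has distribution $q$.*

*(ii) For every fixed vector $y$ and arm $k$, we have $\mathbb E\big[y_a+r\mathbf 1_{\{k\in S\}}(y_k-y_a)\big]=y_k$.*

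*Proof.* For each $M$-set $s$ and each $j\in s$, we have $\Pr\{a=j,S=s\}=p_j/\binom{K-1}{M-1}$, which gives (i). For (ii), condition on $a$. If $a=k$, the bracket equals $y_k$. Otherwise $k\in S$ with probability $1/r$, so the bracket has mean $y_k$. $\square$

Condition on the history before the episode containing $t$, and take $y=l(t)$. By (i), $\tilde l_k(t)$ is the conditional mean, given $S$, of the bracket in (ii). Therefore

$$\mathbb E\big[\tilde l_k(t)\big]=l_k(t)\qquad\text{for all }k\text{ and }t.\tag{6}$$

#### 3.2.2 Inside each episode

**Lemma 3.3.** *On every sample path, $x(t)$ is a probability distribution on $S$, and*

$$\sum_{k\in S}x_k(t)l_k(t)=\langle p(t),\tilde l(t)\rangle.\tag{7}$$

*Proof.* Both sides of (7) equal $m(t)+r\sum_{k\in S}p_k(t)\big(l_k(t)-m(t)\big)$, and the entries in (5) sum to 1. It remains to show that they are non-negative.

Let $j,k\in S$. The ratio $p_k/p_j$ equals $q_k/q_j$ when the episode starts. Before time $t$, the episode has had at most $\tau-1\le 1/(\eta r^2)$ updates. Each multiplies the ratio by at least $e^{-\eta r}$, because the estimates have spread at most $r$. Since $e^{-1/r}\ge1-1/r$, we get

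$$p_k(t)\,q_j\ge\left(1-\tfrac1r\right)p_j(t)\,q_k.$$

Summing over $j\in S$ gives $r\,p_k(t)\ge(r-1)\,p_S(t)\,q_k$. Substituting this into (5) yields $x_k(t)\ge(1-p_S(t))\,q_k\ge0$. $\square$

Note that $p(t)$ depends on the current group, so $\langle p(t),\tilde l(t)\rangle$ need not have the same mean as $\langle p(t),l(t)\rangle$. This is how the correlation in time breaks the usual bandit analysis. Thanks to (7), we never compare these two quantities. Unbiasedness is needed only for a fixed arm, where (6) provides it.

#### 3.2.3 Across all episodes

Define the log-sum-exp function $g_\eta(p,y)\triangleq-\frac1\eta\ln\sum_kp_ke^{-\eta y_k}$ for $\eta>0$. The next lemma is the standard deterministic analysis of Hedge [3]. Appendix A contains its proof.

**Lemma 3.4.** *(i) If $y$ has spread at most $c$, then $\langle p,y\rangle\le g_\eta(p,y)+\eta c^2/8$.*

*(ii) If $p_k(t+1)\propto p_k(t)e^{-\eta y_k(t)}$ for real vectors $y(1),\dots,y(n)$, then*

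$$\sum_{t=1}^n g_\eta\big(p(t),y(t)\big)=g_\eta\Big(p(1),\sum_{t=1}^ny(t)\Big).$$

*When $p(1)$ is uniform, this is at most $\sum_ty_k(t)+\frac{\ln K}\eta$ for every arm $k$.*

#### 3.2.4 The final regret

*Proof of Theorem 3.1.* By (7), and by Lemma 3.4 with $y(t)=\tilde l(t)$ and $c=r$, every arm $k$ satisfies

$$\mathbb E\sum_t l_{\mathrm k(t)}(t)=\mathbb E\sum_t\langle p(t),\tilde l(t)\rangle\le\mathbb E\sum_t\tilde l_k(t)+\frac{\ln K}\eta+\frac{\eta r^2T}8.$$

By (6), the first term on the right is $\sum_tl_k(t)$. Since $1/\tau\le\eta r^2$, inequality (1) gives

$$R^{\mathrm{HCP}}(T)\le\frac{\ln K}\eta+\left(\tfrac18+b\beta_1\right)\eta r^2T+(M-1)\beta_1.$$

Substituting the value of $\eta$ completes the proof. $\square$

## 4 THE CASE OF THE ORIGINAL ALGORITHM

In this section, we prove (2) for ROW. From Sec. 3 we use only Lemmas 3.2 and 3.4.

### 4.1 Randomized Online Learning With Working Groups (ROW)

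We restate Algorithm 4 of [12]. Its parameters, given in equation (46) there, are

$$\eta_2=\frac{4r}{b_1}\sqrt{\frac{\ln K}T},\qquad\eta_1=\frac{\eta_2}{16r^2},\qquad\tau_2=\left\lfloor\frac{\ln2}{\eta_2}\right\rfloor.\tag{8}$$

An episode consists of $V=\lceil r\rceil$ sub-episodes of $\tau_2$ time-slots. ROW keeps a distribution $p$, initially uniform, and proceeds as follows in each episode.

*Step 1:* Draw a primary arm $a\sim p$.

*Step 2:* In sub-episode $v$, hold the group $S_v$ formed by $a$ and $M-1$ arms drawn uniformly from those not yet used in the episode. If too few remain for $S_V$, take them all and fill the group uniformly from the other arms.

*Step 3:* In sub-episode $v$, draw the active arms by Hedge on $S_v$, using the true losses and the parameter $\eta_2$. Start from the distribution $q^v$ given by (3) with $S=S_v$.

*Step 4:* Let $L^v$ be the sum of $l(t)$ over sub-episode $v$, excluding its last time-slot. At the end of the episode, multiply each $p_k$ by $e^{-\eta_1\tilde L_k}$ and normalize, where

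$$\tilde L_k=r\sum_{v=1}^V\mathbf 1_{\{k\in S_v\}}\big(L^v_k-L^v_a\big).\tag{9}$$

We need only two properties of Step 2. First, by symmetry among the non-primary arms, each pair $(a,S_v)$ is distributed as in Lemma 3.2. Second, each arm other than $a$ belongs to at most two of the groups.

### 4.2 Regret Analysis

**Theorem 4.1.** *For all $2\le M<K$ and $T\ge T_0$, ROW with the parameters (8) satisfies*

$$R^{\mathrm{ROW}}(T)\le8b_1r\sqrt{T\ln K}+(M-1)\beta_1.$$

By Sec. 2.3, this implies (2). It also shows that non-integer $r$ does not require the retuning in Remark 3 of [12].

We use one more consequence of Taylor's theorem, proved in Appendix B. It plays the role of Propositions I.1 and J.1 of [12]. Here $\mathrm{Var}_p(y)$ is the variance of $y_k$ when $k\sim p$.

**Lemma 4.2.** *If $y$ has spread at most $(\ln2)/\eta$, then*

$$\tfrac\eta4\mathrm{Var}_p(y)\le\langle p,y\rangle-g_\eta(p,y)\le\eta\,\mathrm{Var}_p(y).$$

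To compute losses, we pad the last episode with zero loss vectors. Let $\mathbb E_u$ denote expectation given the history before episode $u$. With $p$, $q^v$ and $L^v$ referring to that episode, define

$$\mu_u\triangleq\sum_v\langle p,L^v\rangle,\qquad\sigma_u\triangleq\sum_v\mathbb E_u\big[\mathrm{Var}_{q^v}(L^v)\big].$$

#### 4.2.1 Inside each sub-episode

By Lemma 3.4, the mean loss of ROW in sub-episode $v$, given $S_v$ and excluding the last time-slot, is at most $g_{\eta_2}(q^v,L^v)$ plus $\eta_2/8$ per unpadded time-slot. Since $\eta_2\tau_2\le\ln2$, Lemma 4.2 gives

$$g_{\eta_2}(q^v,L^v)\le\langle q^v,L^v\rangle-\tfrac{\eta_2}4\mathrm{Var}_{q^v}(L^v).$$

By Lemma 3.2(i), $\mathbb E_u\langle q^v,L^v\rangle=\mathbb E_uL^v_a=\langle p,L^v\rangle$. The excluded time-slots contribute at most $T/\tau_2$ in total. Thus

$$\mathbb E\sum_tl_{\mathrm k(t)}(t)\le\mathbb E\sum_u\left(\mu_u-\tfrac{\eta_2}4\sigma_u\right)+\frac{\eta_2T}8+\frac T{\tau_2}.\tag{10}$$

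#### 4.2.2 Across episodes

Lemma 3.2(ii) gives

$$\mathbb E_u\tilde L_k=\sum_vL_k^v-\mu_u,\qquad\text{and hence}\qquad\mathbb E_u\langle p,\tilde L\rangle=0.\tag{11}$$

The sum in (9) has at most two non-zero terms, and $p_k\mathbf 1_{\{k\in S_v\}}\le q^v_k$. Therefore

$$\mathrm{Var}_p(\tilde L)\le\sum_kp_k\tilde L_k^2\le2r^2\sum_v\sum_kq_k^v\big(L_k^v-L_a^v\big)^2.$$

In the $v$-th term, condition on the history and on the single group $S_v$. Then $a\sim q^v$ by Lemma 3.2(i). The mean of the sum over $k$ is thus the mean squared difference of $L^v$ at two independent draws from $q^v$, which is $2\mathrm{Var}_{q^v}(L^v)$. It follows that $\mathbb E_u\mathrm{Var}_p(\tilde L)\le4r^2\sigma_u$.

The spread of $\tilde L$ is at most $4r\tau_2\le(\ln2)/\eta_1$. Hence Lemma 4.2 and (11) yield

$$\mathbb E_u\,g_{\eta_1}(p,\tilde L)\ge-4r^2\eta_1\sigma_u=-\tfrac{\eta_2}4\sigma_u.$$

We now write $\tilde L[u]$ for the estimate in episode $u$, sum over $u$, and apply Lemma 3.4(ii) and then (11). For every arm $k$,

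$$\mathbb E\sum_u\left(\mu_u-\tfrac{\eta_2}4\sigma_u\right)\le\mathbb E\sum_u\big(\mu_u+\tilde L_k[u]\big)+\frac{\ln K}{\eta_1}\le\sum_tl_k(t)+\frac{\ln K}{\eta_1}.\tag{12}$$

#### 4.2.3 The final regret

For $T\ge T_0$ we have $\eta_2\le1/\sqrt{28}\le\ln2-\frac12$, so $\tau_2\ge(\ln 2-\eta_2)/\eta_2\ge1/(2\eta_2)$. Combining (1), (10) and (12), we obtain

$$R^{\mathrm{ROW}}(T)\le\frac{16r^2\ln K}{\eta_2}+\left(\tfrac18+2+2b\beta_1\right)\eta_2T+(M-1)\beta_1.$$

The coefficient of $\eta_2T$ is at most $b_1^2$. By (8), each of the first two terms is therefore at most $4b_1r\sqrt{T\ln K}$. This proves Theorem 4.1. $\square$

## 5 CONCLUSION

We have shown that the power-of-2-arms follows from the standard analysis of Hedge once the active arm is drawn according to (5). The correlation in the feedback enters only through the requirement that (5) stay non-negative, which allows episodes of length $\Theta(\sqrt T)$. For ROW, the original bound follows by conditioning on one working group at a time.

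We have not addressed the separate results of [12] for $M=1$, or whether the factor $r$ in the regret is optimal. It would also be interesting to find an identity like (7) for other feedback structures with switching costs.

## REFERENCES

[1] Raman Arora, Ofer Dekel, and Ambuj Tewari. 2012. Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*.

[2] Nicolò Cesa-Bianchi, Tommaso Cesari, Roberto Colomboni, Emmanuel Esposito, Federico Fusco, and Tomer Koren. 2026. The price of partial information with switching costs: A complete characterization for feedback graphs. arXiv:2606.03851.

[3] Nicolò Cesa-Bianchi and Gábor Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

[4] Duo Cheng, Xingyu Zhou, and Bo Ji. 2023. Understanding the role of feedback in online learning with switching costs. In *ICML*. arXiv:2306.09588.

[5] Ofer Dekel, Jian Ding, Tomer Koren, and Yuval Peres. 2014. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*.

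[6] Miroslav Dudík, John Langford, and Lihong Li. 2011. Doubly robust policy evaluation and learning. In *ICML*.

[7] Yoav Freund and Robert E. Schapire. 1997. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* 55, 1, 119–139.

[8] Chenyu Gan. 2026. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438.

[9] Sascha Geulen, Berthold Vöcking, and Melanie Winkler. 2010. Regret minimization for online buffering problems using the weighted majority algorithm. In *COLT*.

[10] Hiroshi Midzuno. 1952. On the sampling system with probability proportionate to sum of sizes. *Ann. Inst. Statist. Math.* 3, 99–107.

[11] Yevgeny Seldin, Peter Bartlett, Koby Crammer, and Yasin Abbasi-Yadkori. 2014. Prediction with limited advice and multiarmed bandits with paid observations. In *ICML*.

[12] Ming Shi, Xiaojun Lin, and Lei Jiao. 2022. Power-of-2-arms for bandit learning with switching costs. In *ACM MobiHoc*. Our numbering and comparisons refer to the technical report with appendices, not to the later journal version.

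## A PROOF OF LEMMA 3.4

Let $\phi(s)=\ln\sum_kp_ke^{-sy_k}$, and let $p^{(s)}$ be the distribution with $p^{(s)}_k\propto p_ke^{-sy_k}$. Then $\phi(0)=0$, $\phi'(0)=-\langle p,y\rangle$ and $\phi''(s)=\mathrm{Var}_{p^{(s)}}(y)$. By Taylor's theorem, there is $s\in[0,\eta]$ such that

$$\langle p,y\rangle-g_\eta(p,y)=\tfrac\eta2\mathrm{Var}_{p^{(s)}}(y).\tag{13}$$

A random variable confined to an interval of length $c$ has variance at most $c^2/4$, which gives (i).

For (ii), let $W_t=\sum_kp_k(1)\exp\big(-\eta\sum_{t'<t}y_k(t')\big)$. Then $W_1=1$ and $g_\eta(p(t),y(t))=-\frac1\eta\ln(W_{t+1}/W_t)$, so the sum telescopes. Keeping only the $k$-th term of $W_{n+1}$ gives the last claim. $\square$

## B PROOF OF LEMMA 4.2

For $s\in[0,\eta]$, any two of the factors $e^{-sy_k}$ are within a factor of 2 of each other. Hence $\frac12p_k\le p^{(s)}_k\le2p_k$ for all $k$. Since $\mathrm{Var}_p(y)=\min_z\sum_kp_k(y_k-z)^2$, it follows that

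$$\tfrac12\mathrm{Var}_p(y)\le\mathrm{Var}_{p^{(s)}}(y)\le2\mathrm{Var}_p(y).$$

Substituting this into (13) proves the lemma. $\square$
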